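# Sharp bounds for the variance of the inverse probability weighted estimator of the treatment effect in the treated

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the average treatment effect in the treated (ATT) is estimated by inverse probability weighting (IPW), the Huber-White variance estimator, which ignores estimation of the weights, can be too large or too small. This paper determines how large the error can be, assuming a correctly specified logistic propensity score model and moment conditions. For each distribution of covariates and treatment, the ratio of the true asymptotic variance to the Huber-White limit ranges, as the outcome distribution varies, over exactly an interval $[0,\kappa]$. The endpoint $\kappa$ is an explicit eigenvalue and always exceeds one. For maximum likelihood weights, the best possible variance bounds given only the distribution of outcome, treatment and weight are also found. They can be estimated consistently when the propensity score is not constant. A closed-form upper bound, sharp given the treated fraction and three second moments, is obtained as well. It shows that doubling the Huber-White standard error is conservative whenever treatment does not reduce the outcome variance in the treated, and that no smaller factor has this property.

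Keywords: confidence interval coverage, coupling, Huber-White sandwich variance estimator, propensity score, sharp bounds

## 1 Introduction

Many observational studies concern the effect of an exposure in the people who were actually exposed. This effect, the ATT, is commonly estimated by weighting each unexposed individual by the fitted odds of exposure (Sato and Matsuyama, 2003). The standard error (SE) is then often taken from weighted regression software, which treats the weights as fixed and reports the Huber-White (HW) sandwich estimate. For the average treatment effect (ATE) this shortcut is conservative (Lunceford and Davidian, 2004). Reifeis and Hudgens (2020) showed that the ATT behaves differently. They wrote the true asymptotic variance $\Sigma$ as the HW limit $\Sigma^*$ plus a correction, and gave four examples in which $\Sigma/\Sigma^*$ lies between 0.31 and 1.72.

Later work has mainly addressed the sign of the correction or its estimation. Orihara (2023) extended the variance formula to weighted average treatment effects. He proved that the HW variance is conservative under a constant conditional effect, and proposed further sufficient conditions for binary outcomes; see also Orihara and Taguri (2025). Morita et al. (2026) showed that conservativeness can also fail in weighted Cox models. Variance estimators that use the covariates have been developed by Matsouaka et al. (2023), Li et al. (2025) and Hartman et al. (2025). To my knowledge, earlier work gives neither the largest possible error of the HW variance nor the best conservative replacement that uses the same data.

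Both problems are solved here for a correctly specified logistic model with a fixed number of covariates, under the moment conditions of Section 2.1. Theorem 1 gives the exact range of $\Sigma/\Sigma^*$ for each distribution of covariates and treatment, and for a class of fitting methods that includes maximum likelihood and entropy balancing. In particular, the failure seen in the earlier examples occurs in every such design for some outcome. The other results concern maximum likelihood weights. Theorem 2 gives the best bounds on $\Sigma$ that depend only on the distribution of outcome, treatment and weight. Theorem 3 gives a closed-form bound, which leads to a sharp correction factor that does not depend on the design. Theorem 4 treats other target populations.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 discusses their use and limitations. All proofs are in the Appendices.

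## 2 Methods

### 2.1 IPW ATT Estimator

Let $A$ be a binary treatment, $L$ a vector of $J\ge1$ covariates, $Y^0,Y^1$ the potential outcomes and $Y$ the observed outcome. Write
$$p=P(A=1),\qquad e=P(A=1\mid L),\qquad q=1-e,\qquad h=e/q,\qquad \eta=\log h .$$
A distribution is called *admissible* if the following hold.

* **(C1)** $Y=AY^1+(1-A)Y^0$, and $Y^a$ is independent of $A$ given $L$ for $a=0,1$.
* **(C2)** $\eta=\alpha_0+\alpha_1^TL$ for some $\alpha=(\alpha_0,\alpha_1^T)^T$.
* **(C3)** $\mathrm{Var}(L)$ is nonsingular, and $E\exp(s|L|)<\infty$ for all $s$.
* **(C4)** $E|Y|^{2+\delta}<\infty$ for some $\delta>0$.

Bounded and Normal covariates are allowed, and $e$ need not be bounded away from 0 or 1. A *design* is a distribution of $(L,A)$ satisfying (C2) and (C3).

Let $\mu_a=E(Y^a\mid A=1)$ and $R_a=Y^a-\mu_a$. The estimand is $ATT=\mu_1-\mu_0$ and the true weight is $W=A+(1-A)h$. Given $n$ independent copies of $(L,A,Y)$ and an estimator $\hat\alpha$, let $\hat W_i$ be the fitted weights and $\hat\mu_a$ the weighted mean outcome in arm $a$. Then $\widehat{ATT}=\hat\mu_1-\hat\mu_0$.

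The fitted intercept cancels from $\widehat{ATT}$. The slope estimator is assumed to be computed from the $(L_i,A_i)$ and to satisfy
$$\hat\alpha_1-\alpha_1=\frac1n\sum_i\phi_i+o_p(n^{-1/2}),\qquad \phi=(A-e)k(L),\qquad E(eqk)=0,\qquad E(eqkL^T)=I_J, \tag{1}$$
where $|k(L)|\le K\exp(K|L|)$ for some constant $K$. Its asymptotic variance is $V=E(\phi\phi^T)$. For maximum likelihood (ML),
$$k=M^{-1}(L-\ell),\qquad \ell=\frac{E(eqL)}{E(eq)},\qquad M=E\{eq(L-\ell)(L-\ell)^T\},\qquad V=M^{-1}.$$
For entropy balancing (Hainmueller, 2012), $k=\{p\,\mathrm{Var}(L\mid A=1)\}^{-1}\{L-E(L\mid A=1)\}/q$.

Let $\Sigma$ be the asymptotic variance of $\sqrt n(\widehat{ATT}-ATT)$, and let $\Sigma^*$ be the probability limit of $n$ times the HW variance estimate. Define
$$U=AR_1-(1-A)hR_0,\qquad \sigma_a^2=E(R_a^2\mid A=1),\qquad t^2=E(hR_0^2\mid A=1).$$
Then
$$\Sigma^*=E(U^2)/p^2=(\sigma_1^2+t^2)/p. \tag{2}$$
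Ratios are considered only when their denominators are positive.

### 2.2 Range of the Variance Ratio for a Given Design

Define
$$C=(1-p)\mathrm{Var}(L\mid A=0),\qquad \kappa=\lambda_{\max}(VC), \tag{3}$$
where $\lambda_{\max}$ is the largest eigenvalue. Let $\rho=E\{E(U\mid L,A)^2\}/E(U^2)$ be the share of the HW variance that is explained by the covariates.

**Theorem 1.** *Fix a design and a fitting method satisfying (1).*

*(a) The constant $\kappa$ exceeds 1. Over all admissible distributions with this design, the set of values of $\Sigma/\Sigma^*$ is exactly $[0,\kappa]$.*

*(b) Over those with a given $\rho\in[0,1]$, the set of values is exactly $[1-\rho,\ 1-\rho+\rho\kappa]$. For $\rho<1$, each value is attained with homoscedastic Normal errors and any prescribed ATT.*

*(c) Among methods satisfying (1), ML minimizes $\kappa$. If $0<e_{\min}\le e\le e_{\max}$, then $1/e_{\max}\le\kappa_{ML}\le1/e_{\min}$.*

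The lowest limiting coverage of the nominal 95% HW interval in a given design is therefore
$$2\Phi(1.96/\sqrt\kappa)-1, \tag{4}$$
where $\Phi$ is the standard Normal distribution function. Also, $\sqrt\kappa$ is the smallest multiplier that makes the HW SE conservative for every outcome.

No outcome data are needed to estimate $\kappa$. Multiply the estimated covariance matrix of $\hat\alpha_1$ by the centered sum of squares and products matrix of the control covariates, and take the largest eigenvalue. One such number serves all outcomes analyzed with the same weights.

### 2.3 Best Bounds from the Weighted Data

From here on, $\hat\alpha$ is the ML estimator. An attraction of the HW estimator is that it needs only $(Y_i,A_i,\hat W_i)$. Its limit is a function of the distribution $F$ of $(Y,A,W)$. This section determines what $F$ implies about $\Sigma$. The use of couplings to obtain sharp variance bounds follows Aronow et al. (2014), who treated randomized experiments. Cha et al. (2026) study SE bounds under a different kind of missing information, arising when data sources are combined.

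Let $F_1$ be the distribution of $R_1$ given $A=1$, and let $F_0$ be that of $(R_0,\eta)$ given $A=1$. Both are determined by $F$. Indeed, $F_0$ is the $W$-weighted distribution of $(Y-\mu_0,\log W)$ among controls. Let $\Gamma$ be the set of couplings of $F_1$ and $F_0$, that is, distributions $\nu$ of $(R_1,R_0,\eta)$ with these two marginals.

For $\nu\in\Gamma$, regard $e,q,h$ as functions of $\eta$ and put
$$\langle f_1,f_2\rangle=E_\nu(qf_1f_2),\qquad z=(1+h)R_0,\qquad w=2R_1+(h-1)R_0 .$$
Let $\|\cdot\|$ be the corresponding norm and $\Pi_0$ the orthogonal projection onto the span of $1$ and $\eta$. Define
$$\Psi_\pm(\nu)=\Sigma^*+\frac1{2p}\Big\{\pm\|z-\Pi_0z\|\,\|w-\Pi_0w\|-\langle z+\Pi_0z,\,w\rangle\Big\}, \tag{5}$$
$$\Sigma^+=\max_{\nu\in\Gamma}\Psi_+(\nu),\qquad \Sigma^-=\min_{\nu\in\Gamma}\Psi_-(\nu).$$

The estimators $\hat\Sigma^\pm$ evaluate (2) and (5) at the sample treated fraction and at the following two distributions. The first, $\hat F_1$, is the empirical distribution of $Y_i-\hat\mu_1$ among the treated. The second, $\hat F_0$, puts mass proportional to $\hat W_i$ at $(Y_i-\hat\mu_0,\log\hat W_i)$ for each control.

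**Theorem 2.** *Suppose the weights are fitted by ML and $F$ arises from an admissible distribution.*

*(a) Over all admissible distributions with this $F$, with any number of covariates, the supremum of $\Sigma$ is $\Sigma^+$ and the infimum is $\Sigma^-$. Both are unchanged if $J\le2$ is imposed.*

*(b) If the propensity score is not constant, then $\hat\Sigma^\pm\to\Sigma^\pm$ in probability.*

Consequently, any variance estimator whose limit depends only on $F$, and which is conservative under every admissible distribution, has limit at least $\Sigma^+$. When the propensity score is not constant, $\hat\Sigma^+$ attains this limit. Moreover, $F$ guarantees that the HW variance is conservative if and only if $\Sigma^+\le\Sigma^*$.

The function $\Psi_+$ is concave on $\Gamma$, so computing $\hat\Sigma^+$ is a convex optimization problem over nonnegative matrices with given row and column sums.

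### 2.4 A Closed-Form Bound

A simpler bound uses only $p$, $\sigma_1$, $\sigma_0$ and $t$.

**Theorem 3.** *With ML weights, every admissible distribution satisfies*
$$\Sigma\le\Sigma^\dagger=\frac1{4p}\left\{\sqrt{\sigma_0^2+t^2}+\sqrt{(2\sigma_1+\sigma_0)^2+t^2}\right\}^2. \tag{6}$$
*For each $p\in(0,1)$ and $\sigma_1,\sigma_0,t>0$, the supremum of $\Sigma$ over admissible distributions with these four values equals $\Sigma^\dagger$.*

The bound is estimated consistently, also when the propensity score is constant, by substituting the treated fraction, the sample variance of the treated outcomes, and
$$\hat\sigma_0^2=\frac{\sum_i(1-A_i)\hat W_i(Y_i-\hat\mu_0)^2}{\sum_i(1-A_i)\hat W_i},\qquad \hat t^2=\frac{\sum_i(1-A_i)\hat W_i^2(Y_i-\hat\mu_0)^2}{\sum_i(1-A_i)\hat W_i}.$$
When $\Sigma^\dagger>0$, the resulting Wald intervals have at least nominal limiting coverage.

By Theorem 1(c), $\Sigma/\Sigma^*$ is unbounded across designs. It becomes bounded once $\sigma_0/\sigma_1$ is fixed.

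**Corollary 1.** *With ML weights, for each $r>0$ the supremum of $\Sigma/\Sigma^*$ over admissible distributions with $\sigma_0/\sigma_1=r$ is*
$$\Lambda(r)=\begin{cases}\dfrac{4}{4-(1+r)^2},& r\le\sqrt2-1,\\[2ex] (1+r)^2,& r\ge\sqrt2-1.\end{cases}$$
*In particular, $\Sigma\le4\Sigma^*$ whenever $\sigma_0\le\sigma_1$. The constant 4 cannot be lowered, even for binary outcomes with $ATT=0$.*

For a binary outcome, $ATT=0$ forces $\sigma_0=\sigma_1$. The limiting type I error of the nominal 5% HW test of this hypothesis therefore has supremum $2\{1-\Phi(0.98)\}\approx0.33$. Doubling the SE restores the level.

### 2.5 Other Target Populations

Let $g$ be a positive, continuously differentiable function on $(0,1)$ for which $\gamma(x)=x(1-x)g'(x)/g(x)$ is bounded. The weights $W_g=g(e)/\{Ae+(1-A)q\}$ target the effect $E\{g(e)(Y^1-Y^0)\}/E\{g(e)\}$ (Li et al., 2018). Let $\Sigma_g$ and $\Sigma_g^*$ be the true asymptotic variance and the HW limit for the corresponding difference of weighted means.

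**Theorem 4.** *With ML weights, for any nonempty interval $\mathcal E\subset(0,1)$, the supremum of $\Sigma_g/\Sigma_g^*$ over admissible distributions with $e\in\mathcal E$ almost surely is*
$$1+\sup_{x\in\mathcal E}\,x(1-x)\{g'(x)/g(x)\}^2 .$$

Within this class, the ATE ($g$ constant) is thus the only estimand whose HW variance is conservative under every admissible distribution. For overlap weights, $g(x)=x(1-x)$, the supremum is $\sup_{x\in\mathcal E}\{x(1-x)\}^{-1}-3$.

## 3 Asymptotic Calculations

If $e$ is constant and a logistic model is nevertheless fitted by ML, then $\kappa=1/p$. By (4), the lowest coverage is 83% when $p=0.5$ and 46% when $p=0.1$.

For one binary covariate, write $e_l=P(A=1\mid L=l)$. Formula (3) reduces to
$$\kappa_{ML}=\frac{P(L=1\mid A=0)}{e_0}+\frac{P(L=0\mid A=0)}{e_1}.$$
Table 1 gives $\kappa_{ML}$ for the four designs of Reifeis and Hudgens (2020), with the Normal cases evaluated numerically. Scenario (iv) is strongly conservative for their outcome model, yet the same design permits 75% coverage for another outcome.

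**Table 1.** The ratio $\Sigma/\Sigma^*$ for the outcome models of Reifeis and Hudgens (2020), the largest ratio over all outcomes, and the lowest limiting coverage of the 95% HW interval.

| Scenario | $L$ | $\eta$ | $\Sigma/\Sigma^*$ | $\kappa_{ML}$ | Lowest coverage |
|---|---|---|---|---|---|
| (i) | Bern(0.5) | $-1-2L$ | 1.72 | 11.26 | 0.44 |
| (ii) | Bern(0.3) | $1+0.1L$ | 0.31 | 1.34 | 0.91 |
| (iii) | N(0,1) | $1+0.1L$ | 1.22 | 1.37 | 0.91 |
| (iv) | N(1,1) | $1-L$ | 0.46 | 2.87 | 0.75 |

To illustrate Theorem 2, let $e=1/2$. Then
$$\Psi_\pm(\nu)=2\{\sigma_1^2+\sigma_0^2\pm\sigma_1\sigma_0-E_\nu(R_1R_0)\}.$$
If the outcome is Normal in each arm, this gives $\Sigma^\pm=2(\sigma_1\pm\sigma_0)^2$. With unit variances, $\Sigma^-=0$, $\Sigma^*=4$, $\Sigma^+=8$ and $\Sigma^\dagger\approx10.47$.

The bound $\Sigma^+$ can also lie below $\Sigma^*$. Let $\eta$ be positive, bounded and nonconstant. Take $R_1=0$ and $R_0=q(\eta-b)$, where $b$ centers $R_0$ in the treated. Then $z=\Pi_0z$, and $\Sigma^+=\sigma_0^2/p<t^2/p=\Sigma^*$.

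## 4 Discussion

Under (C1)–(C4), no design and no fitting method of the form (1) makes the HW variance conservative for all outcomes. Its error is nevertheless limited by quantities that are easy to estimate. The constant $\kappa$ can be estimated before any outcome is seen. For ML weights, $\Sigma^+$ and $\Sigma^\dagger$ can be estimated by an analyst who receives the weights but not the covariates. When the covariates and the fitted model are available, stacked estimating equations estimate $\Sigma$ itself and remain preferable.

The results have several limitations. They assume a correct propensity score model, and they are asymptotic with the distribution and $J$ held fixed. Finite-sample behavior has not been studied. The optimality of $\Sigma^+$ is among estimators whose limit is a function of $F$. Finally, the distributions used to approach (6) have propensity scores near 0 and 1, so with good overlap Theorems 1 and 2 can give smaller bounds.

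## Appendix A  Representations of the Asymptotic Variance

This appendix rewrites the known variance formula in the two forms needed below. The expansion is the usual one for two-step estimators (Newey and McFadden, 1994). Identity (A3) is a rearrangement of the formulas of Reifeis and Hudgens (2020) and Orihara (2023).

Conditioning on $L$ and using (C1) gives, for nonnegative or integrable $f$,
$$E\{(1-A)hf(L,Y)\}=p\,E\{f(L,Y^0)\mid A=1\}. \tag{A1}$$
By (C2) and (C3), $1/e$ and $1/q$ have moments of all orders. Hölder's inequality and (C4) then show that each $Y^a$ has a finite moment of some order above two, and that $E\{(1+Y^2)\exp(s|L|)\}<\infty$ for all $s$.

The uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4) states that sample means converge uniformly on a compact parameter set if the summand is continuous in the parameter and has an integrable envelope. All sample means used in this paper have envelope $K(1+Y^2)\exp(K|L|)$ near the true parameter. Consistent parameter estimates may therefore be substituted into them without changing their limits. This proves (2) and the consistency of the estimator of $\Sigma^\dagger$.

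Write $\mathbb P_n$ for the sample mean. Then
$$\hat\mu_0-\mu_0=\frac{\mathbb P_n[(1-A)h\exp\{(\hat\alpha_1-\alpha_1)^TL\}R_0]}{\mathbb P_n[(1-A)h\exp\{(\hat\alpha_1-\alpha_1)^TL\}]}.$$
The denominator tends to $p$. By the mean value theorem, the numerator is
$$\mathbb P_n\{(1-A)hR_0\}+d^T(\hat\alpha_1-\alpha_1)+o_p(n^{-1/2}),\qquad d=E\{(1-A)hR_0L\}.$$
Also, $\hat\mu_1-\mu_1=p^{-1}\mathbb P_n(AR_1)+o_p(n^{-1/2})$.

Put $D=-(1-A)\{L-E(L\mid A=0)\}$. Since $E\{(1-A)hR_0\}=0$ by (A1), $d=E(DU)$. Hence $\widehat{ATT}$ is asymptotically Normal, with
$$p^2\Sigma=E\big[\{U-\phi^TE(DU)\}^2\big]. \tag{A2}$$

Now take ML weights. Let $X=(1,L^T)^T$, $S=(A-e)X$ and $\mathcal I=E(eqXX^T)$. Then $\phi$ consists of the last $J$ entries of $\mathcal I^{-1}S$. Use the inner product $\langle f_1,f_2\rangle=E(qf_1f_2\mid A=1)$ on functions of $(L,Y^0,Y^1)$, and let $\Pi$ be the orthogonal projection onto the span of the entries of $X$.

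Here $\mathcal I=p\langle X,X^T\rangle$, and (A1) gives $p\langle X,z\rangle=(0,d^T)^T$. Therefore $\phi^Td=(A-e)\Pi z$. Further,
$$E[\{(A-e)\Pi z\}^2]=p\|\Pi z\|^2,\qquad E\{U(A-e)\Pi z\}=p\langle R_1+hR_0,\Pi z\rangle=\frac p2\langle w+z,\Pi z\rangle .$$
Substitution in (A2) gives
$$\Sigma=\Sigma^*-\langle\Pi z,w\rangle/p. \tag{A3}$$

Finally, direct expansion using $q(1+h)=1$ gives the following, with expectations taken among the treated:
$$\begin{aligned}\|z\|^2&=\sigma_0^2+t^2,\\ \langle z,w\rangle&=2E(R_1R_0)-\sigma_0^2+t^2,\\ \|w\|^2&=E\{4qR_1^2+4(1-2q)R_1R_0+(4q-3)R_0^2\}+t^2.\end{aligned} \tag{A4}$$

## Appendix B  Proof of Theorem 1

The map $Tu=u-\phi^TE(Du)$ in (A2) turns out to be an oblique projection. The relation between the norm of such a projection and the angle between its range and kernel is classical (Szyld, 2006). A direct argument is given here, because the extremal function must also correspond to an outcome distribution.

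From (1) and the definition of $D$,
$$E(D\phi^T)=I_J,\qquad E(DD^T)=C,\qquad E(D\mid A)=E(\phi\mid A)=0. \tag{B1}$$
The last equality holds because $E\phi=0$ and $E(A\phi)=E(eqk)=0$.

**Size of $\kappa$.** Let $S_1=(A-e)(L-\ell)$. Then $E(S_1S_1^T)=M$ and $E(\phi S_1^T)=I_J$. Thus
$$V-M^{-1}=\mathrm{Var}(\phi-M^{-1}S_1)\succeq0,$$
and $\kappa\ge\kappa_{ML}=\max_{v\ne0}v^TCv/v^TMv$. Moreover,
$$v^TCv=\min_bE\{q(v^TL-b)^2\},\qquad v^TMv=\min_bE\{eq(v^TL-b)^2\}.$$
Since $0<e<1$ and $\mathrm{Var}(L)$ is nonsingular, $0<v^TMv<v^TCv$ for $v\ne0$. Hence $\kappa>1$. The same expressions give $e_{\min}C\preceq M\preceq e_{\max}C$, which completes part (c).

**Upper bound.** Let $u$ be square integrable, $d=E(Du)$ and $G=Tu$. By (B1), $E(DG)=0$. The vector $\phi-C^{-1}D$ has variance $V-C^{-1}$. Since $V\preceq\kappa C^{-1}$, this variance is at most $(1-1/\kappa)V$. The Cauchy–Schwarz inequality gives
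$$|E(G\phi^Td)|=|E\{G(\phi-C^{-1}D)^Td\}|\le\{(1-1/\kappa)\,E(G^2)\,d^TVd\}^{1/2}.$$
Completing the square in $(d^TVd)^{1/2}$,
$$E(u^2)=E(G^2)+2E(G\phi^Td)+d^TVd\ge E(G^2)/\kappa. \tag{B2}$$

Apply this to $u=E(U\mid L,A)$. The residual $U-u$ is orthogonal to all square-integrable functions of $(L,A)$. So (A2) becomes
$$p^2\Sigma=E\{(U-u)^2\}+E\{(Tu)^2\}. \tag{B3}$$
By (2) and (B2), $1-\rho\le\Sigma/\Sigma^*\le1-\rho+\rho\kappa$.

**Attainment.** Choose $v$ with $CVv=\kappa v$ and $v^TVv=1$. Set
$$u_0=\phi^Tv,\qquad u_1=(D^TVv-\phi^Tv)/\sqrt{\kappa-1}.$$
By (B1), these functions of $(L,A)$ are orthonormal and have mean zero given $A$. They satisfy $Tu_0=0$ and $Tu_1=u_1-\sqrt{\kappa-1}\,u_0$. Hence $u=\sqrt\rho\,(u_1\cos\theta+u_0\sin\theta)$ has $E(u^2)=\rho$ and $E\{(Tu)^2\}=\rho\kappa\cos^2\theta$.

Let $\xi$ be standard Normal and independent of $(L,A)$, and let $s^2=(1-\rho)/E(W^2)$. For any $\tau$, define
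$$Y^1=\tau+u(L,1)+s\xi,\qquad Y^0=-u(L,0)/h+s\xi .$$
This distribution is admissible, by (C3) and the growth condition on $k$. Since $E(u\mid A)=0$, (A1) gives $\mu_1=\tau$ and $\mu_0=0$. Thus $U=u+s(2A-1)W\xi$ and $E(U^2)=1$. By (B3),
$$\Sigma/\Sigma^*=1-\rho+\rho\kappa\cos^2\theta .$$
Varying $\theta$ proves (b). The intervals in (b) have union $[0,\kappa]$, which proves (a). ∎

## Appendix C  Proof of Theorem 2

For any orthogonal projection $\Pi$, the reflection $2\Pi-I$ is an isometry. Therefore
$$\big|2\langle\Pi f_1,f_2\rangle-\langle f_1,f_2\rangle\big|\le\|f_1\|\,\|f_2\|. \tag{C5}$$
This is the classical inequality underlying that of Buzano (1974).

**Lemma 1.** *Let $\nu$ be a distribution of $(R_1,R_0,\eta)$ under which each $R_a$ has mean zero and a finite moment of some order above two, and $E_\nu\exp(s|\eta|)<\infty$ for all $s$. Put $p=1/E_\nu(1/e)$ and fix $\mu_1,\mu_0$. Consider admissible distributions with these $\mu_a$ under which $(R_1,R_0,\eta)$ has distribution $\nu$ given $A=1$. Over these, the supremum of $\Sigma$ is $\Psi_+(\nu)$ and the infimum is $\Psi_-(\nu)$, also under the restriction $J\le2$.*

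*Proof.* Every admissible distribution satisfies $E(1/e\mid A=1)=1/P(A=1)$, so those considered have treated fraction $p$. Write $z'=z-\Pi_0z$ and $w'=w-\Pi_0w$. By (C2), the range of $\Pi$ contains that of $\Pi_0$. Hence
$$\langle\Pi z,w\rangle=\langle\Pi_0z,w\rangle+\langle\Pi z',w'\rangle .$$
By (C5), the last term lies between the two numbers
$$\tfrac12\{\langle z',w'\rangle\mp\|z'\|\,\|w'\|\}. \tag{C6}$$
Since $2\langle\Pi_0z,w\rangle+\langle z',w'\rangle=\langle z+\Pi_0z,w\rangle$, identity (A3) gives $\Psi_-(\nu)\le\Sigma\le\Psi_+(\nu)$.

For the converse, draw $(R_1,R_0,\eta)$ from the probability distribution $(p/e)\,d\nu$. Given these variables, draw $A$ from the Bernoulli distribution with mean $e$, and set $Y^a=\mu_a+R_a$. The distribution of the triple given $A=1$ is then $\nu$.

Let $v$ be a bounded measurable function of the triple, and take $L=(\eta,v)^T$. Omit $\eta$ if it is constant, and omit $v$ if it is an affine function of $\eta$. If both are omitted, let $L$ be an independent symmetric random sign. Because $P(A=1\mid L,Y^0,Y^1)=e$ and $\eta$ is affine in $L$, conditions (C1) and (C2) hold. Conditions (C3) and (C4) follow from the choice of $L$ and Hölder's inequality.

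Put $v'=v-\Pi_0v$. For this distribution,
$$\langle\Pi z',w'\rangle=\langle z',v'\rangle\langle w',v'\rangle/\|v'\|^2, \tag{C7}$$
with value zero if $v'=0$. Bounded functions are dense in $L^2(q\,d\nu)$. The attainable $v'$ are therefore dense in the orthogonal complement of the range of $\Pi_0$.

Suppose $z'$ and $w'$ are nonzero, and let $v_\mp=z'/\|z'\|\mp w'/\|w'\|$. If $v_\mp\ne0$, the right side of (C7) is continuous at $v'=v_\mp$, where it equals the corresponding number in (C6). If $v_\mp$, $z'$ or $w'$ is zero, that number is zero and is attained by $v=0$. Both bounds are thus approached. ∎

**Part (a).** By (A1), $F$ and $(p,\mu_1,\mu_0,F_1,F_0)$ determine each other. An admissible distribution therefore has the given $F$ exactly when it has the given $\mu_a$ and its $\nu$ belongs to $\Gamma$. Every member of $\Gamma$ satisfies the hypotheses of Lemma 1, with the same $p$. Taking the supremum and infimum over $\Gamma$ proves (a). The argument below shows that $\Psi_\pm$ attain their extreme values on $\Gamma$.

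**Continuity and concavity.** Let $X_0=(1,\eta)^T$, or $X_0=1$ if $\eta$ is constant. Put
$$Q=E_\nu(qX_0X_0^T),\qquad b_z=E_\nu(R_0X_0),\qquad b_w=E_\nu[\{2qR_1+(1-2q)R_0\}X_0].$$
The matrix $Q$ is nonsingular and depends only on $F_0$. Also,
$$\|z'\|^2=\|z\|^2-b_z^TQ^{-1}b_z,\qquad \|w'\|^2=\|w\|^2-b_w^TQ^{-1}b_w,\qquad \langle\Pi_0z,w\rangle=b_z^TQ^{-1}b_w .$$
By these identities and (A4), $\Psi_\pm$ is a continuous function of $p$, $t^2$ and finitely many integrals $E_\nu f$. Each such $f$ is continuous and bounded in absolute value by a multiple of $1+R_1^2+R_0^2+\eta^2$.

Let $\mathcal W_2$ be the quadratic Wasserstein distance. Convergence in $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments. It implies convergence of the integrals of all continuous functions of at most quadratic growth (Villani, 2009, Definition 6.8 and Theorem 6.9). The set $\Gamma$ is tight and weakly closed, and its members have the same second moment. It is therefore $\mathcal W_2$-compact, and $\Psi_\pm$ attain their extreme values on it.

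On $\Gamma$, the function $\Pi_0z$ and the number $\|z'\|$ do not vary. The term $\langle z+\Pi_0z,w\rangle$ is linear in $\nu$. The quantity $\|w'\|^2=\min_\beta E_\nu\{q(w-\beta^TX_0)^2\}$ is concave in $\nu$, and so is its square root. Hence $\Psi_+$ is concave.

**Part (b).** Since $\eta$ is not constant, $X_0=(1,\eta)^T$. By the uniform law in Appendix A, $\hat p\to p$, $\hat t^2\to t^2$ and $\int f\,d\hat F_a\to\int f\,dF_a$ in probability for each continuous $f$ of at most quadratic growth. Apply this to the squared norm and to a countable class of bounded continuous functions that determines weak convergence. Every subsequence then has a further subsequence along which, almost surely, $\hat p$ and $\hat t^2$ converge and
$$\delta_n^2=\mathcal W_2^2(\hat F_1,F_1)+\mathcal W_2^2(\hat F_0,F_0)\to0 .$$
Fix such a realization. The empirical version of $Q$ converges to $Q$, so it is eventually nonsingular.

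Let $\hat\Gamma$ be the set of couplings of $\hat F_1$ and $\hat F_0$. Given a member of $\Gamma$, move its two blocks $R_1$ and $(R_0,\eta)$ using the conditional distributions of optimal couplings of $F_a$ with $\hat F_a$. The result is a member of $\hat\Gamma$ within $\mathcal W_2$-distance $\delta_n$. The same construction works from $\hat\Gamma$ to $\Gamma$.

Thus each member of $\Gamma$ is a limit of members of $\hat\Gamma$, and continuity gives $\liminf\hat\Sigma^+\ge\Sigma^+$. By compactness of $\Gamma$, every sequence of empirical maximizers has a subsequence converging to a member of $\Gamma$. This gives $\limsup\hat\Sigma^+\le\Sigma^+$. The argument for $\hat\Sigma^-$ is the same, and the subsequence criterion yields convergence in probability. ∎

## Appendix D  Proofs of Theorem 3 and Corollary 1

**Upper bound.** Let $N_0=(\sigma_0^2+t^2)^{1/2}$ and $N_1=\{(2\sigma_1+\sigma_0)^2+t^2\}^{1/2}$. By the Cauchy–Schwarz inequality,
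$$qw^2=\frac{\{(2R_1-R_0)+hR_0\}^2}{1+h}\le(2R_1-R_0)^2+hR_0^2 ,$$
so $\|w\|\le N_1$. By (A4), $\|z\|=N_0$ and $-\langle z,w\rangle\le2\sigma_1\sigma_0+\sigma_0^2-t^2$. Now (A3) and (C5) give
$$\begin{aligned}p\Sigma&\le\sigma_1^2+t^2+\tfrac12\{\|z\|\,\|w\|-\langle z,w\rangle\}\\ &\le\sigma_1^2+t^2+\tfrac12\{N_0N_1+2\sigma_1\sigma_0+\sigma_0^2-t^2\}=\tfrac14(N_0+N_1)^2 .\end{aligned} \tag{D1}$$

**Sharpness.** Fix $p\in(0,1)$ and $\sigma_1,\sigma_0,t>0$. For small $\epsilon>0$, define positive numbers $b_1,b_2,h_0$ by
$$b_2^2=\frac{\epsilon(t^2-\epsilon\sigma_0^2)}{1-\epsilon^2},\qquad b_1^2=\sigma_0^2-b_2^2,\qquad h_0=\frac{1-2\epsilon^2}{1/p-1-\epsilon-\epsilon^3}.$$
Let $\nu_\epsilon$ consist of the following three strata, where $\zeta$ is a symmetric random sign independent of the stratum.

| Probability | $h$ | $R_1$ | $R_0$ |
|---|---|---|---|
| $1-2\epsilon^2$ | $h_0$ | $0$ | $0$ |
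| $\epsilon^2$ | $\epsilon$ | $\zeta\sigma_1/\epsilon$ | $-\zeta b_1/\epsilon$ |
| $\epsilon^2$ | $1/\epsilon$ | $0$ | $-\zeta b_2/\epsilon$ |

Under $\nu_\epsilon$,
$$E(1/e)=1/p,\qquad ER_a=0,\qquad ER_a^2=\sigma_a^2,\qquad E(hR_0^2)=\epsilon b_1^2+b_2^2/\epsilon=t^2 .$$
Symmetry in $\zeta$ gives $\Pi_0z=\Pi_0w=0$. Hence $p\Psi_+(\nu_\epsilon)$ equals the first upper bound in (D1).

As $\epsilon\to0$, $b_2\to0$, $b_1\to\sigma_0$, and $q\to1$ in the second stratum. By (A4),
$$\|w\|\to N_1,\qquad -\langle z,w\rangle\to2\sigma_1\sigma_0+\sigma_0^2-t^2 .$$
Thus $\Psi_+(\nu_\epsilon)\to\Sigma^\dagger$, and Lemma 1 completes the proof of Theorem 3. ∎

**Proof of Corollary 1.** Rescale so that $\sigma_1=1$ and $\sigma_0=r$. By Theorem 3, the required supremum is that of $\Sigma^\dagger/\Sigma^*$ over $t>0$.

Put $B=(1+r)^2$ and $x=(N_0+N_1)/2$. Since $N_1^2-N_0^2=4\sqrt B$, it follows that $N_1-N_0=2\sqrt B/x$. Computing $N_0^2+N_1^2$ in two ways gives $1+t^2=x^2-B+B/x^2$. With $y=x^{-2}$,
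$$\Sigma^*/\Sigma^\dagger=(1+t^2)/x^2=1-By(1-y).$$
As $t$ ranges over $(0,\infty)$, $y$ ranges over $(0,1/B)$. The infimum of the last expression is $1-B/4$ if $B\le2$ and $1/B$ if $B\ge2$. This proves the formula for $\Lambda$.

The function $\Lambda$ is increasing and $\Lambda(1)=4$. If $\sigma_0=0$, then $z=0$ and $\Sigma=\Sigma^*$. Hence $\Sigma\le4\Sigma^*$ whenever $\sigma_0\le\sigma_1$.

Finally, let $L$ be Bernoulli(1/2), $e=p$, $Y^1=L$ and $Y^0=1-L$. Then $ATT=0$ and $\Pi z=z$. Equations (2), (A3) and (A4) give $p\Sigma^*=1/\{4(1-p)\}$ and $p\Sigma=1$. The ratio $4(1-p)$ tends to 4 as $p\to0$. ∎

## Appendix E  Proof of Theorem 4

Let $m=E\{g(e)\}$, $\mu_{g,a}=E\{g(e)Y^a\}/m$ and $U_g=(2A-1)W_g(Y-\mu_{g,A})$. Since $\gamma$ is bounded, $\log g(e)$ is Lipschitz in $\eta$, so the envelopes of Appendix A apply. Differentiation gives
$$\partial\log W_g/\partial\alpha=\gamma(e)X-S .$$
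Put $b=E(U_gS)$ and $c=E\{U_g\gamma(e)X\}$. Expanding both weighted means as in Appendix A shows that the estimator has influence function
$$m^{-1}\{(U_g-b^T\mathcal I^{-1}S)+c^T\mathcal I^{-1}S\}.$$
The two terms are orthogonal. This recovers the formula of Orihara (2023):
$$m^2\Sigma_g=E(U_g^2)-b^T\mathcal I^{-1}b+c^T\mathcal I^{-1}c,\qquad m^2\Sigma_g^*=E(U_g^2).$$
By the Cauchy–Schwarz inequality,
$$c^T\mathcal I^{-1}c=\max_{v\ne0}\frac{[E\{U_g\gamma(e)v^TX\}]^2}{E\{eq(v^TX)^2\}}\le E(U_g^2)\sup_{x\in\mathcal E}\frac{\gamma(x)^2}{x(1-x)} .$$
This proves the upper bound.

For sharpness, fix $x\in\mathcal E$. Let $L$ be a symmetric random sign, and take
$$e=x,\qquad Y^1=xL/g(x),\qquad Y^0=-(1-x)L/g(x).$$
Then $U_g=L$, $b=0$, $c=(0,\gamma(x))^T$ and $\mathcal I=x(1-x)I_2$. Hence $\Sigma_g/\Sigma_g^*=1+\gamma(x)^2/\{x(1-x)\}$. Taking the supremum over $x\in\mathcal E$ completes the proof. ∎
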